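# Statistical Mechanics of Recursive Partitioning in Random Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community found by optimization has been selected using every link of the network, so there is no evident reason to treat it as a new random graph. We prove that, for further partitioning and to leading order at large degree, one may do so. For Erdős–Rényi graphs with $N$ nodes and link probability $p$, we solve recursive minimum bisection into $q=2^b$ equal groups at every depth for which $p(1-p)N/q\to\infty$. The resulting modularity is asymptotic to $2(1+\sqrt2)\,\mathsf P\,(q^{-1/2}-q^{-1})\sqrt{(1-p)/(pN)}$, where $\mathsf P\approx0.763$ is the Parisi constant. This proves, to leading order, a recursion proposed by Reichardt and Bornholdt. For $q\ge4$ in the same range, the recursion loses a constant fraction of the possible improvement over a random cut, and almost all of it if $q\to\infty$. Finally, after a bounded number of rounds of near-optimal modularity maximization, every community of linear size has asymptotically the modularity of an independent random graph of its size. With planted structure of bounded signal-to-noise ratio, its modularity is asymptotically at most that of an independent sample on the same nodes.

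## Introduction

Large networks are seldom partitioned in one step. To cut a graph into many equal pieces, one usually bisects it, bisects the halves, and continues [1, 2]. To find a hierarchy of communities, one maximizes the modularity of Newman and Girvan [3], treats each community as a network of its own, and asks whether it is more modular than a random graph [4, 5]. Recursive hypothesis tests follow the same pattern [6].

Even on a random graph, only the first step of such a procedure receives a random input. The second step receives a subgraph chosen from exponentially many by solving a hard optimization problem on the same links. Reusing data in this way is known to invalidate standard tests in cluster analysis [7].

The first step is well studied. Fu and Anderson [8] related the minimum bisection of a random graph to the Sherrington–Kirkpatrick spin glass, and Dembo, Montanari and Sen [9] proved this relation at large degree. There are extensions to other single-stage partitioning problems [10, 11]. Guimerà *et al.* [12] observed that random graphs have substantial modularity. McDiarmid and Skerman [13] proved that it has order $(pN)^{-1/2}$ when $pN\ge1$ and $p$ is bounded away from one; see [14, 15] for later bounds.

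For the later steps, Reichardt and Bornholdt [16] assumed that each part of an optimal bisection behaves like a new random graph, and iterated the Fu–Anderson formula. Their prediction agreed well with simulated annealing. Worst-case bounds for recursive bisection are known [2], but we know of no result that determines even its second step on a random graph.

First, we will show that their assumption is correct to leading order. It holds for all near-optimal choices of the splits, and on average over the parts at every depth at which the degree variance within a part still diverges. Optimality matters here. We exhibit sets of $N/2$ nodes whose best bisection gains at least 20% more than that of a random graph.

We then obtain the cut and the modularity of recursive bi-partitioning in closed form, and prove that direct partitioning does strictly better. In the last part, we turn to the significance of sub-communities. At large degree, and for communities of linear size, a bounded number of rounds of modularity maximization creates no spurious modularity at leading order.

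The proof has two sides. Gaussian symmetric matrices satisfy a correlation inequality in the semidefinite order, a form of Pitt's theorem [17]. It implies that optimal selection cannot increase the structure inside a part. Conversely, a substantial decrease is too improbable for selection to produce. Here we use Chatterjee's route from disorder chaos to multiple valleys [18], and the averaging over nearly orthogonal states that Subag [19] and Huang and Sellke [20] used for spherical spin glasses. The chaos estimate we need is proved below.

## Hamiltonians for Nested Partitions

Let $G$ have node set $V=\{1,\dots,N\}$, adjacency matrix $A$ and $M$ links. Let $e(S)$ be the number of links inside $S$. For $0<p<1$ put $v=p(1-p)$. Links are independent, with probabilities satisfying

$$|p_{ij}-p|\le\kappa\sqrt{v/N}.\tag{1}$$

The Erdős–Rényi (ER) graph is the case $\kappa=0$. A fixed $\kappa>0$ allows planted partitions of bounded signal-to-noise ratio, on either side of the detectability threshold. The couplings are $J_{ij}=(A_{ij}-p)/\sqrt v$ for $i\neq j$, with $J_{ii}=0$, and we put $\mu=\mathbb EJ$.

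We write $Y\cdot X=\sum_{ij}Y_{ij}X_{ij}$ and $\|X\|^2=X\cdot X$. The letter $C$ denotes absolute constants. "With high probability" means with probability tending to one.

For $S\subseteq V$, let $P_S$ be the orthogonal projection onto the vectors that are supported on $S$ and sum to zero. A *split* of $S$ is an ordered partition $\pi=(S_1,\dots,S_r)$ into nonempty parts. Its *profile* is the list of their sizes. Define

$$x_a=P_S\mathbf 1_{S_a},\qquad X_\pi=\sum_a x_ax_a^T,\qquad \mathcal H(\pi)=-J\cdot X_\pi,$$

and let $\Pi_\pi$ be the orthogonal projection onto the span of the $x_a$. The matrix $X_\pi$ is positive semidefinite, its entries are at most 2 in absolute value, and

$$\|X_\pi\|\le\operatorname{tr}X_\pi=|S|-\sum_a|S_a|^2/|S|\le|S|.$$

For $r$ equal parts,

$$\sqrt v\,J\cdot X_\pi=2\sum_ae(S_a)-\frac2r\,e(S)+p\operatorname{tr}X_\pi .\tag{2}$$

The ground states for this profile are therefore exactly the minimum cuts into $r$ equal parts. We will see later that for general profiles $-\mathcal H$ is asymptotically proportional to the modularity.

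A *plan* of depth $b\ge0$ prescribes a profile for $V$, which of the resulting parts are kept, a profile for each kept part, and so on. The set $V$ has level 0. Sets of level less than $b$ are *inner*. Sets of level $b$ are *leaves*; they carry a profile but are not split. A *hierarchy* $\omega$ is a choice of splits of all inner sets, with the prescribed profiles.

We write $X_S$ and $\Pi_S$ for the matrices of the split chosen at $S$. Any other set $T$ of the same or a deeper level is disjoint from $S$ or lies inside one of its parts. Hence

$$P_T\Pi_S=0,\qquad P_TX_S=0.\tag{3}$$

In particular, the projections $\Pi_S$ are mutually orthogonal.

We call a plan *$(R,\theta)$-regular with scales* $n_0,\dots,n_b$ if every profile has at most $R$ entries, $n_\ell\ge2n_{\ell+1}$, and every set of level $\ell$ has size between $\theta n_\ell$ and $n_\ell$. Level $\ell$ then contains at most $N/(\theta n_\ell)$ sets.

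Our reference model is the symmetric Gaussian matrix $W$ with density proportional to $e^{-\|W\|^2/4}$. Its off-diagonal entries have variance 1, and its diagonal entries have variance 2. In dimension $n$ we have $\mathbb E\|W\|_{\rm op}^2\le Cn$. If $h$ is $a$-Lipschitz for $\|\cdot\|$, Gaussian concentration gives

$$\mathbb E\,e^{s(h(W)-\mathbb Eh(W))}\le e^{s^2a^2}\qquad(s\in\mathbb R).\tag{4}$$

## Properties of Nested Ground States

For a set $S$ with a given profile, let

$$F_S(Y)=\max_\pi Y\cdot X_\pi,\qquad f_S=\mathbb E\,F_S(\mu+W),$$

where the maximum runs over splits with that profile. The expectation is taken with $S$ fixed, so $f_S$ is the value for a set that has not been selected.

Within a hierarchy, put $\operatorname{gap}_S(Y)=F_S(Y)-Y\cdot X_S$. The hierarchy is *$\epsilon$-optimal* if

$$\sum_{S\text{ of level }\ell}\operatorname{gap}_S(J)\le\epsilon N\sqrt{n_b}\qquad\text{for every }\ell<b.$$

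This includes every hierarchy of exact ground states, however ties are broken.

**Theorem 1.** *For $\delta,\theta\in(0,1]$ there is $\epsilon_0>0$ such that, for all $R\ge2$ and $\kappa\ge0$, there is $k_*$ with the following property. Take any $(R,\theta)$-regular plan, of any depth, with $vn_b\ge k_*$. Each statement below holds with probability at least $1-e^{-\delta^2N/16}$, simultaneously for all $\epsilon_0R^{-3/4}$-optimal hierarchies.*

1. *Selection adds no structure to the leaves:*
$$\sum_{T\text{ leaf}}\big(F_T(J)-f_T\big)_+\le\delta N\sqrt{n_b}.$$
2. *If $\kappa=0$ or $b=0$, it removes none:*
$$\sum_{T\text{ leaf}}\big(f_T-F_T(J)\big)_+\le\delta N\sqrt{n_b}.$$

The constants do not depend on the depth. The dependence of the tolerance on $R$ will allow us to treat an unrestricted number of communities.

We first study Gaussian couplings at finite temperature, and then transfer the results to ground states of the graph.

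## Selection at Finite Temperature

Fix a regular plan and $\Lambda\ge1$, and put

$$u_\ell=(n_\ell/n_b)^{1/20},\qquad\lambda_\ell=\Lambda u_\ell^2/\sqrt{n_\ell}.$$

Since the scales at least halve at each level,

$$\sum_\ell u_\ell^{-1}\le30,\qquad L:=\sum_{\ell<b}\lambda_\ell\le30\Lambda/\sqrt{n_b}.$$

Write $\lambda_S=\lambda_\ell$ for a set of level $\ell$. Starting from $V$, sample each split from its Gibbs distribution at inverse temperature $\lambda_S$. For couplings $Y$, the hierarchy $\omega$ has probability

$$\mathcal G_Y(\omega)=\prod_{S\text{ inner}}\frac{e^{\lambda_SY\cdot X_S}}{Z_S(Y)},\qquad Z_S(Y)=\sum_\pi e^{\lambda_SY\cdot X_\pi}.$$

We denote the joint average over couplings and hierarchies by

$$\mathbb E_\Lambda\phi=\sum_\omega\mathbb E\big[\mathcal G_{\mu+W}(\omega)\,\phi_\omega(W)\big].$$

Call a function of a symmetric matrix *increasing* if adding a positive semidefinite matrix never decreases it.

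**Lemma 1.** *Fix $\ell\le b$. For each $\omega$, let $\phi_\omega$ be the exponential of an increasing Lipschitz function of the blocks $P_TWP_T$, where $T$ runs over level $\ell$. Suppose $\phi_\omega$ depends on $\omega$ only through the splits at levels less than $\ell$. Then*

$$\mathbb E_\Lambda\phi\le\max_\omega\mathbb E\,\phi_\omega(W).$$

*Proof.* Summing out the deeper splits reduces to $\ell=b$. Fix $\omega$ and put $H=\sum_S\lambda_SX_S$. Weighting the Gaussian law by $e^{W\cdot H}$ translates $W$ by $2H$. By (3), this translation leaves $\phi_\omega$ unchanged. Therefore

$$\frac{\mathbb E[\mathcal G_{\mu+W}(\omega)\phi_\omega]}{\mathbb E\,\mathcal G_{\mu+W}(\omega)}=\frac{\mathbb E[\psi\phi_\omega]}{\mathbb E\psi},\qquad\psi(W)=\prod_SZ_S(\mu+W+2H)^{-1}.$$

Let $W^\rho=\rho W+\sqrt{1-\rho^2}\,\widetilde W$, where $\widetilde W$ is an independent copy of $W$. The Gaussian covariance identity reads

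$$\operatorname{Cov}(\phi_\omega,\psi)=2\int_0^1\mathbb E\big[\nabla\phi_\omega(W)\cdot\nabla\psi(W^\rho)\big]\,d\rho.$$

The first gradient is positive semidefinite almost everywhere. The second is negative semidefinite, because every $X_\pi$ is positive semidefinite. The covariance is thus nonpositive, and the ratio above is at most $\mathbb E\phi_\omega$. Summing over $\omega$ proves the lemma. ∎

For the opposite direction, we show that a set almost never has much less structure than expected.

**Lemma 2.** *Let $\mu=0$, and let $F=F_S(W)$ and $f=\mathbb EF$ for a set of size $n$. For fixed $s>0$, uniformly over profiles,*

$$\ln\mathbb E\,e^{s(f-F)/\sqrt n}=o(n)\qquad(n\to\infty).$$

*Proof.* We work with $n\times n$ matrices. The maximizing matrix $X^*(W)$ is almost surely unique. For fixed $0<\rho<1$, put $\bar X=\mathbb E[X^*(W^\rho)\mid W]$. We first prove the chaos estimate

$$\mathbb E\|\bar X\|^2=o(n^2).\tag{5}$$

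Use the standard Gaussian coordinates $W_{ij}$, $i<j$, and $W_{ii}/\sqrt2$. In these coordinates $\partial_{ij}F=2X^*_{ij}$ and $\partial_{ii}F=\sqrt2X^*_{ii}$. Expand $F=\sum_\Gamma c_\Gamma h_\Gamma$ in orthonormal Hermite polynomials. The index $\Gamma$ is a multigraph with loops, with $|\Gamma|$ edges. If $e$ has multiplicity $j$ in $\Gamma$, then

$$\mathbb E[h_\Gamma\,\partial_eF]=\sqrt{j+1}\;c_{\Gamma+e}.\tag{6}$$

Consequently

$$2\,\mathbb E\|\bar X\|^2=\sum_\Gamma|\Gamma|\rho^{2|\Gamma|-2}c_\Gamma^2,\qquad\sum_\Gamma|\Gamma|c_\Gamma^2=2\,\mathbb E\|X^*\|^2\le2n^2.$$

By permutation symmetry, $c_\Gamma$ depends only on the isomorphism type of $\Gamma$. For a fixed type with $m\ge1$ non-isolated vertices, the second relation gives $c_\Gamma=O(n^{1-m/2})$. Multigraphs with more than $j$ edges contribute at most $2n^2\rho^{2j}$ to the first sum. It therefore suffices to show $c_\Gamma=o(n^{1-m/2})$ for each fixed type. There are three cases.

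*a) $\Gamma$ has a loop at $i$.* By (6), $c_\Gamma$ is a constant multiple of a Hermite coefficient of the bounded variable $X^*_{ii}$. Relabelling the other vertices shows that this coefficient occurs at least $\binom{n-1}{m-1}$ times. Parseval's identity gives $c_\Gamma=O(n^{1/2-m/2})$.

*b) $\Gamma$ has a vertex $j$ of degree one, joined to $i$.* Multiply the identity $\sum_kX^*_{ik}=0$ by $h_{\Gamma-ij}$ and take expectations. Each of $n-m+1$ values of $k$ contributes $c_\Gamma/2$. The other $m-1$ values contribute bounded multiples of coefficients of multigraphs with $m-1$ vertices, which are $O(n^{3/2-m/2})$. Again $c_\Gamma=O(n^{1/2-m/2})$.

*c) Otherwise $\Gamma$ contains a cycle,* possibly of length two. Delete one edge $xy$ of the cycle to obtain $\Gamma'$, in which $x$ and $y$ are still connected. Let $U_{ij}$ be the sum of $h_{\iota(\Gamma')}$ over injective labellings $\iota$ with $\iota(x)=i$ and $\iota(y)=j$, so that $U_{ii}=0$. By (6), for large $n$,

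$$n^m|c_\Gamma|=O\big(|\mathbb E\,X^*\cdot U|\big)=O\big(n\,\mathbb E\|U\|_{\rm op}\big).$$

We bound the norm by the trace method for graph matrices [21]:

$$\mathbb E\|U\|_{\rm op}^4\le\sum_{i,j,k,l}\mathbb E\,U_{ij}U_{kj}U_{kl}U_{il}.$$

Each term of the expanded sum involves four copies of $\Gamma'$. It is bounded, and it vanishes unless every pair of nodes joined in one copy is joined in another. In a nonzero term, each vertex thus lies in at least two copies, and there are at most $2m$ vertices.

Suppose there were exactly $2m$. Each vertex of the first copy would lie in exactly one other copy, and adjacent vertices would lie in the same one. But $i$ lies in the fourth copy, $j$ lies in the second, and they are connected in the first. This is a contradiction. The sum is therefore $O(n^{2m-1})$, which gives $c_\Gamma=O(n^{3/4-m/2})$ and completes the proof of (5).

Now fix $\alpha>0$. Let $F_\alpha(W)$ be the maximum of $W\cdot X$ over all $X$ in the convex hull of the $X_\pi$ with $\|X\|\le\alpha n$. By (5), $\bar X$ is admissible with probability $1-o(1)$. Also $\mathbb E[W\cdot\bar X]=\rho f$, because $\mathbb E[W\mid W^\rho]=\rho W^\rho$. Both $|F_\alpha|$ and $|W\cdot\bar X|$ are at most $n\|W\|_{\rm op}$, so

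$$\mathbb EF_\alpha\ge\rho f-o(n^{3/2}).$$

We have $F\ge F_\alpha$ and $f\le Cn^{3/2}$, and $F_\alpha$ is $\alpha n$-Lipschitz. By (4),

$$\ln\mathbb E\,e^{s(f-F)/\sqrt n}\le\big(Cs(1-\rho)+s^2\alpha^2+o(1)\big)n.$$

The left side is nonnegative by Jensen's inequality. Letting $\rho\to1$ and $\alpha\to0$ finishes the proof. ∎

At large depth there are too many hierarchies to combine Lemma 2 with a union bound. Instead, we use the fact that distant levels have little influence on the interior of a leaf.

**Lemma 3.** *Let $\mu=0$, and let $D=\sum_T(f_T-F_T(W))$, summed over a prescribed collection of leaves of the plan. For every $\zeta>0$, if $n_b$ is large enough in terms of $\zeta,\Lambda,\theta$, then*

$$\mathbb E_\Lambda\,e^{sD/\sqrt{n_b}}\le e^{\zeta N}\qquad(0\le s\le1).$$

*Proof.* Fix $\omega$. The matrix $W''=\sum_{T\text{ leaf}}P_TWP_T$ is an orthogonal projection of $W$, so it is independent of $W'=W-W''$. By (3), $W''\cdot X_S=0$ for every inner set $S$. For any split $\pi$ of $S$,

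$$|W''\cdot X_\pi|\le2\sum_{T\text{ leaf},\;T\subseteq S}|T|\,\|P_TWP_T\|_{\rm op}.$$

Put $\Sigma=2\sum_{T\text{ leaf}}|T|\,\|P_TWP_T\|_{\rm op}$. Summing over the levels gives

$$e^{-L\Sigma}\le\mathcal G_W(\omega)/\mathcal G_{W'}(\omega)\le e^{L\Sigma}.$$

The blocks are independent, so (4) yields $L\,\mathbb E\Sigma\le C\Lambda N$ and $\mathbb Ee^{2L\Sigma}\le e^{C\Lambda^2N}$. For any nonnegative function $\phi$ of $W''$, independence, Jensen's inequality and Cauchy–Schwarz give

$$\frac{\mathbb E[\mathcal G_W(\omega)\phi]}{\mathbb E\,\mathcal G_W(\omega)}\le e^{L\mathbb E\Sigma}\,\mathbb E[e^{L\Sigma}\phi]\le e^{C\Lambda^2N}(\mathbb E\phi^2)^{1/2}.$$

Take $\phi=e^{mD/\sqrt{n_b}}$ with a constant $m\ge1$. By Lemma 2 and the independence of the blocks, $\mathbb E\phi^2\le e^{N}$ once $n_b$ is large. Hence

$$\mathbb E_\Lambda e^{sD/\sqrt{n_b}}\le(\mathbb E_\Lambda\phi)^{s/m}\le e^{(C\Lambda^2+1)N/m}.$$

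It suffices to choose $m\ge(C\Lambda^2+1)/\zeta$. ∎

## From Finite Temperature to Ground States

A *statistic* assigns to each hierarchy a function

$$D_\omega(Y)=d_\omega\pm\sum_T\max_{X\in\mathcal X_T}Y\cdot X.$$

Here $d_\omega$ is a constant, and the sets $T$ are disjoint and have size at most $n_b$. Each $\mathcal X_T$ is a nonempty family of at most $R^{|T|}$ symmetric matrices supported on $T\times T$, with entries in $[-2,2]$. We require $X\cdot\Pi_S=0$ for all these matrices and all inner sets $S$. Under $\mathbb E_\Lambda$, a statistic is evaluated at $Y=\mu+W$.

**Lemma 4.** *For $\delta,\theta\in(0,1]$ there are $\Lambda_0\ge1$ and $\epsilon_0>0$ such that, for all $R\ge2$ and $\kappa\ge0$, there is $k_*$ with the following property. Put $\Lambda=\Lambda_0R^{3/4}$ and $\epsilon=\epsilon_0R^{-3/4}$, and take an $(R,\theta)$-regular plan with $vn_b\ge k_*$. If a statistic satisfies*

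$$\mathbb E_\Lambda\exp\Big(\frac{\delta D}{2\sqrt{n_b}}\Big)\le e^{\delta^2N/4},\tag{7}$$

*then the probability that some $\epsilon$-optimal $\omega$ has $D_\omega(J)\ge\delta N\sqrt{n_b}$ is at most $e^{-\delta^2N/12}$.*

*Proof.* Put $t=\delta/(4\sqrt{n_b})$ and

$$\Phi_\omega(Y)=tD_\omega(Y)-\sum_{S\text{ inner}}\lambda_S\operatorname{gap}_S(Y).$$

By Markov's inequality, the probability in question is at most

$$e^{-(\delta^2/4-30\Lambda_0\epsilon_0)N}\sum_\omega\mathbb E\,e^{\Phi_\omega(J)}.\tag{8}$$

We bound the sum in three steps. In this proof, $o(1)$ tends to zero as $k_*\to\infty$ with the other constants fixed, uniformly over plans.

*Step 1: passing to Gaussian couplings.* We use a multiplicative form of Lindeberg's replacement method [22]. Let $B\ge\Lambda$ and $\beta_\ell=Bu_\ell^3/\sqrt{n_\ell}$. These numbers increase at least geometrically with $\ell$.

Replace each maximum at level $\ell$ by the soft maximum $\beta_\ell^{-1}\ln\sum e^{\beta_\ell Y\cdot X}$, counting the maxima in $D_\omega$ as level $b$. This changes $\Phi_\omega$ by at most $CN\Lambda\ln R/B$.

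For a pair $ij$, let $\ell$ be the deepest level at which both nodes lie in one of the sets involved. At most $Nn_\ell$ pairs have a given $\ell$. For $r=1,2,3$, the $r$th derivative of the smoothed exponent in the entry $ij$ is bounded by $C\sum_{\ell'\le\ell}\beta_{\ell'}^r\le C\beta_\ell^r$. As a function of the centred entry $x$, its exponential is therefore its value at $x=0$ times

$$1+\gamma_1x+\gamma_2x^2+O\big(\beta_\ell^3|x|^3e^{C\beta_\ell|x|}\big),\qquad|\gamma_2|\le C\beta_\ell^2.$$

The off-diagonal entries of $J-\mu$ are centred and bounded by $v^{-1/2}$, and $\beta_\ell v^{-1/2}\le B/\sqrt{k_*}$. Their variances differ from 1 by at most $\kappa/\sqrt{vN}\le\kappa/\sqrt{\theta vn_\ell}$. Replacing the entries one at a time by those of $W$ changes the logarithm of the expectation by at most

$$C\sum_\ell Nn_\ell\Big(\frac{\beta_\ell^3}{\sqrt v}+\frac{\kappa\beta_\ell^2}{\sqrt{\theta vn_\ell}}\Big)+CN\beta_b^2\;\le\;\frac{C(B^3+\kappa B^2/\sqrt\theta)}{\sqrt{k_*}}\,N.$$

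The term $CN\beta_b^2$ accounts for the diagonal. Undoing the smoothing gives

$$\mathbb E\,e^{\Phi_\omega(J)}\le e^{(C\Lambda\ln R/B+o(1))N}\;\mathbb E\,e^{\Phi_\omega(\mu+W)}.\tag{9}$$

*Step 2: removing the degeneracy.* We perturb the couplings slightly in favour of $\omega$. For a small constant $\eta>0$, put

$$a_\ell=\eta R^{-5/8}u_\ell^{-1}\sqrt{n_\ell},\qquad\Delta_\omega=\sum_{\ell<b}a_\ell\sum_{S\text{ of level }\ell}\Pi_S.$$

Then $a_{\ell+1}\le2^{-9/20}a_\ell\le\frac34a_\ell$.

Let $S$ have level $\ell$ and chosen split $(S_a)$. Let $\pi=(S'_c)$ be any split of $S$ with the same profile. By (3), among the projections of level at most $\ell$, only $\Pi_S$ contributes to $\Delta_\omega\cdot X_\pi$. The deeper projections sum to at most $I-\Pi_S$. Since $\Delta_\omega\cdot X_S=a_\ell\operatorname{tr}X_S=a_\ell\operatorname{tr}X_\pi$, we obtain

$$\Delta_\omega\cdot(X_S-X_\pi)\ge\tfrac14a_\ell\,(I-\Pi_S)\cdot X_\pi.$$

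Moreover,

$$(I-\Pi_S)\cdot X_\pi=\sum_a\Big(|S_a|-\sum_c\frac{|S_a\cap S'_c|^2}{|S_a|}\Big)\ge\sum_a\Big(|S_a|-\max_c|S_a\cap S'_c|\Big).$$

The last expression counts the nodes that do not carry a chosen most frequent $\pi$-label of their part $S_a$. There are at most $R^R$ choices for these labels. Summing over $\pi$ gives, for every $Y$,

$$Z_S(Y+\Delta_\omega)\,e^{-\lambda_\ell(Y+\Delta_\omega)\cdot X_S}\le e^{\lambda_\ell\operatorname{gap}_S(Y)}\,R^R\big(1+Re^{-\lambda_\ell a_\ell/4}\big)^{|S|}.$$

Now $\lambda_\ell a_\ell=\Lambda_0\eta R^{1/8}u_\ell$, so $Re^{-\lambda_\ell a_\ell/4}\le C(\Lambda_0\eta u_\ell)^{-8}$. There are at most $N/(\theta n_b)$ inner sets. Multiplying over them yields

$$e^{\Phi_\omega(Y)}\le e^{(C(\Lambda_0\eta)^{-8}+o(1))N}\;\mathcal G_{Y+\Delta_\omega}(\omega)\,e^{tD_\omega(Y)}.\tag{10}$$

*Step 3: the cost of the perturbation.* By the definition of a statistic, $D_\omega(Y+\Delta_\omega)=D_\omega(Y)$. A Gaussian change of variables and Cauchy–Schwarz give

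$$\begin{aligned}\sum_\omega\mathbb E\big[\mathcal G_{\mu+W+\Delta_\omega}(\omega)\,e^{tD_\omega(\mu+W)}\big]&=\mathbb E_\Lambda\,e^{tD+W\cdot\Delta/2-\|\Delta\|^2/4}\\&\le\big(\mathbb E_\Lambda e^{2tD}\big)^{1/2}\big(\mathbb E_\Lambda e^{W\cdot\Delta}\big)^{1/2}.\end{aligned}\tag{11}$$

By (7), the first factor is at most $e^{\delta^2N/8}$. For the second, put

$$V_\ell=\sum_{S\text{ of level }\ell}\max_\pi W\cdot\Pi_\pi,\qquad s_\ell=\sqrt{n_\ell\ln R/R}.$$

Then $W\cdot\Delta\le\sum_{\ell<b}a_\ell V_\ell$. For a fixed set $S$ of level $\ell$, the bound $\|\Pi_\pi\|^2\le R$ gives

$$\mathbb E\exp\big(s_\ell\max_\pi W\cdot\Pi_\pi\big)\le R^{|S|}e^{s_\ell^2R}\le R^{2n_\ell}.$$

The function $V_\ell$ is increasing in the blocks of level $\ell$, so Lemma 1 gives $\mathbb E_\Lambda e^{s_\ell V_\ell}\le R^{2N/\theta}$. For small $\eta$ we have $\sum_\ell a_\ell/s_\ell\le1$, and Hölder's inequality yields

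$$\ln\mathbb E_\Lambda e^{W\cdot\Delta}\le\frac{2N\ln R}{\theta}\sum_\ell\frac{a_\ell}{s_\ell}\le\frac{60\,\eta R^{-1/8}\sqrt{\ln R}}{\theta}\,N\le\frac{C\eta}{\theta}N.\tag{12}$$

By (8)–(12), the logarithm of the probability, divided by $N$, is at most

$$-\frac{\delta^2}8+\frac{C\eta}\theta+\frac{C}{(\Lambda_0\eta)^8}+30\Lambda_0\epsilon_0+\frac{C\Lambda\ln R}{B}+o(1).$$

Choose $\eta,\Lambda_0,\epsilon_0,B,k_*$ in this order, so that each of the five error terms is at most $\delta^2/120$. The first three choices depend only on $\delta$ and $\theta$. ∎

*Proof of Theorem 1.* Fix a collection of leaves of the plan, and let $D=\sum_T(F_T-f_T)$, summed over this collection. By (3), both $D$ and $-D$ are statistics.

The blocks $P_TWP_T$ are independent and $\sum_T|T|^2\le Nn_b$. Lemma 1 and (4) therefore give (7) for $D$. For $-D$, inequality (7) follows from Lemma 3 if $\kappa=0$, after increasing $k_*$. If $b=0$, it follows directly from (4).

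Apply Lemma 4 and take a union bound over the at most $2^{N/(\theta n_b)}$ collections. For large $k_*$, the total probability is at most $e^{-\delta^2N/16}$. A sum of positive parts is the maximum of the corresponding sums over all collections, so both statements follow. ∎

## Expectation Values for Recursive Bi-partitioning

In this section and the next, $G$ is an ER graph. Write $f_r(n)$ for $f_S$ when $|S|=n$ and the profile has $r$ equal parts.

The ground state energy of the Sherrington–Kirkpatrick model has a limit [23], given by Parisi's formula [24]:

$$n^{-3/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^n}\tfrac12\sigma^TW\sigma\to\mathsf P\approx0.763.$$

A bisection has $X_\pi=\frac12\sigma\sigma^T$ with $\sum_i\sigma_i=0$. As in [9], this constraint does not change the limit. Indeed, by sign symmetry the unconstrained maximizer is uniformly distributed. It can thus be balanced by $O(\sqrt n)$ flips on average, at an expected cost $O(n^{5/4})$. Hence $f_2(n)=(\mathsf P+o(1))n^{3/2}$.

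For a partition into $q$ equal groups that cuts $\mathcal C$ links, we call

$$g=M(1-1/q)-\mathcal C$$

its *gain*. It measures the improvement over a random assignment. The natural unit of modularity is

$$\Xi=\sqrt{\frac{1-p}{pN}}.$$

**Theorem 2.** *Let $p$ and $b\ge1$ depend on $N$. Suppose that $q=2^b$ divides $N$ and that $\bar k:=p(1-p)N/q\to\infty$. Fix any sequence $\epsilon_N\to0$. Consider all recursive bisections of depth $b$ in which, at each level, the number of links cut exceeds the sum of the minimum bisection widths of the current groups by at most $\epsilon_NN\sqrt{\bar k}$. With high probability, all of them have the following properties.*

1. *The mean internal degree $\langle k_\ell\rangle$ after $\ell$ levels satisfies, uniformly in $\ell<b$,*
$$\langle k_{\ell+1}\rangle=\tfrac12\langle k_\ell\rangle+(\mathsf P+o(1))\sqrt{p(1-p)N/2^\ell}.\tag{13}$$
2. *The gain is*
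$$g=(1+o(1))\,(1+\sqrt2)\,\mathsf P\,\big(1-q^{-1/2}\big)N\sqrt{\bar k}.\tag{14}$$
3. *The Newman–Girvan modularity is*
$$Q=(1+o(1))\;2(1+\sqrt2)\,\mathsf P\,\Big(\frac1{\sqrt q}-\frac1q\Big)\,\Xi.\tag{15}$$

*Proof.* For each $\ell<b$, apply Theorem 1 to the complete bisection plan of depth $\ell$, with $R=2$, $\theta=1$ and scales $n_j=N/2^j$. By (2), the hierarchies considered are $2\epsilon_N$-optimal. There are at most $\log_2N$ plans, so a union bound covers all of them. Since $\delta$ is arbitrary,

$$\sum_{S\text{ of level }\ell}J\cdot X_S=(\mathsf P+o(1))N\sqrt{n_\ell}$$

uniformly in $\ell$. By (2), the left side multiplied by $\sqrt v$ equals $N(\langle k_{\ell+1}\rangle-\frac12\langle k_\ell\rangle)+O(N)$. This proves (13).

Solving the recursion gives

$$g=\frac N2\Big(\langle k_b\rangle-\frac{\langle k_0\rangle}q\Big)=(\mathsf P+o(1))N\sqrt{\bar k}\,\sum_{j=1}^b2^{-j/2},$$

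which is (14).

Finally, let $K_s$ be the sum of the degrees $k_i$ in group $s$. For every equipartition,

$$Q=\frac gM-\sum_s\Big(\frac{K_s}{2M}-\frac1q\Big)^2.$$

By Cauchy–Schwarz, $\sum_s(K_s-2M/q)^2\le(N/q)\sum_i(k_i-2M/N)^2$. This bound does not depend on the partition, and its expectation is at most $N^2\bar k$. Also $2M=(1+o(1))pN^2$ with high probability. The subtracted term is thus of order at most $\bar k/(pN)^2$ in probability, while $g/M$ has order $\sqrt{\bar k}/(pN)$. Their ratio tends to zero, which proves (15). ∎

Equation (13) is, to leading order in the correction term, the recursion of [16], whose constant $c$ equals $2\mathsf P$. It holds down to groups in which the degree diverges arbitrarily slowly.

The function $q^{-1/2}-q^{-1}$ is largest at $q=4$. If recursive bisection is continued as long as the modularity increases, it therefore stops at four groups with high probability, with

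$$Q=\Big(\frac{1+\sqrt2}2\,\mathsf P+o(1)\Big)\,\Xi\approx0.921\sqrt{\frac{1-p}{pN}}.\tag{16}$$

## Comparison with Direct Partitioning

In [16], the recursion also served as an estimate of the maximum modularity, although a small example there shows that it need not find the optimum. We now show that it misses the optimum on almost every graph. Recursion treats sibling groups differently from other pairs, whereas an optimal equipartition makes no such distinction. Let $m_{rs}$ be the number of links between groups $r\ne s$.

**Theorem 3.** *Let $G$ be an ER graph.*

1. *Fix $q\ge3$ and $\delta>0$. There is $\epsilon>0$ such that, if $q$ divides $N$ and $vN\to\infty$, then with high probability every equipartition into $q$ groups whose cut is within $\epsilon N\sqrt{vN}$ of the minimum satisfies*
$$|m_{rs}-m_{r's'}|\le\delta N\sqrt{vN}\qquad\text{for all }r\ne s,\ r'\ne s'.$$
2. *There is an absolute constant $c_0>0$ such that, under the assumptions of Theorem 2 with $q\ge4$, the best equipartition into $q$ groups has with high probability at least $1+c_0$ times the gain (14).*
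3. *If in addition $q\to\infty$, the ratio of (14) to the best gain tends to zero in probability.*

*Proof.* For statement 1, we may assume $\delta\le1$. Take the plan of depth one that splits $V$ into $q$ equal parts and keeps none. Use the scales $n_0=2N$ and $n_1=N$, with $R=q$ and $\theta=1/2$. Put

$$D_\omega(Y)=\mathbf 1_{S_1}^TY(\mathbf 1_{S_2}-\mathbf 1_{S_3}).$$

The vector $\mathbf 1_{S_2}-\mathbf 1_{S_3}$ is fixed by $\Pi_V$, so $D_\omega(\Pi_V)=0$. Thus $D$ is a statistic, with $T=V$ and a single matrix of norm at most $N$.

Under $\mathbb E_\Lambda$ and conditionally on $\omega$, the density of $W$ is proportional to

$$\exp\big(-\|W\|^2/4+\lambda_0W\cdot X_V-\ln Z_V(W)\big).$$

It is invariant under a permutation of the nodes that exchanges $S_2$ and $S_3$ and fixes the rest. Hence $D_\omega$ has conditional mean zero.

The Brascamp–Lieb inequality [25] gives $\operatorname{Var}(W\cdot X)\le2\|X\|^2$ under any density proportional to $e^{-\|W\|^2/4-\varphi(W)}$ with $\varphi$ convex. Since $\ln Z_V$ is convex, this applies to the conditional law and to all its exponential tilts by $D_\omega$. Integrating twice gives $\mathbb E_\Lambda e^{sD}\le e^{s^2N^2}$, which implies (7) for every $\delta$.

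Apply Lemma 4 with $\delta/2$ in place of $\delta$. Every ordering of the groups is a hierarchy, and $\sqrt v\,D_\omega(J)=m_{12}-m_{13}$. So $|m_{rs}-m_{rs'}|\le\frac12\delta N\sqrt{vN}$ for all distinct $r,s,s'$. The triangle inequality proves statement 1.

For statement 2, first take $q=4$ and exact minimum bisections. By (13), up to errors $o(N\sqrt{vN})$, the averages of $m_{rs}$ over the two sibling pairs and over the four other pairs are respectively

$$\frac M8-\frac{\sqrt2-1}8\,\mathsf PN\sqrt{vN}\qquad\text{and}\qquad\frac M8-\frac18\,\mathsf PN\sqrt{vN}.\tag{17}$$

By statement 1, this partition misses the minimum cut by a fixed multiple of $N\sqrt{vN}$. By (2) and (14), its value of $J\cdot X_\pi$ is $(\frac{1+\sqrt2}2\mathsf P+o(1))N^{3/2}$. Theorem 1 with $b=0$ and, say, $p=1/2$ now shows that

$$\liminf_{n\to\infty,\;4\mid n}\frac{f_4(n)}{n^{3/2}}\ge\frac{1+\sqrt2}2\,\mathsf P+\epsilon_1\tag{18}$$

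for an absolute constant $\epsilon_1>0$.

For general $q$, equation (2) shows that splitting every group into $r$ equal parts changes the gain according to

$$g_{\rm new}=\frac{g_{\rm old}}r+\frac{\sqrt v}2\sum_SJ\cdot X_S+O(N).\tag{19}$$

Replace the last two levels of bisection by optimal splits into four equal parts. Theorem 1 applies to the plan of depth $b-2$ whose leaves carry this profile. By (18) and (19), the gain increases by at least $(\epsilon_1-o(1))N\sqrt{\bar k}$. Since $(1+\sqrt2)\mathsf P<2$, statement 2 holds with $c_0=\epsilon_1/2$.

For statement 3, let $z_r$ be the expected maximum of $r$ independent standard Gaussians. For fixed $r$,

$$f_r(n)\ge\big(z_r/\sqrt{2r}-o(1)\big)n^{3/2}.$$

To see this, divide $r\lfloor n/(2r)\rfloor$ fixed nodes evenly among the $r$ groups. Assign each other node to the group to whose fixed nodes it has the largest total coupling. The expected value of $\sum_a\mathbf 1_{S_a}^TW\mathbf 1_{S_a}$ is then $(1+o(1))\,z_r\,n\sqrt{n/(2r)}$. The assignments are independent and uniform, so balancing the groups costs $O(n^{5/4})$ in expectation. The centring term $\mathbf 1^TW\mathbf 1/r$ has mean zero.

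Now fix $r=2^j$ and replace the last $j$ levels by optimal splits into $r$ equal parts. By Theorem 1, (14) and (19), the gain is at least $(z_r/\sqrt8-o(1))N\sqrt{\bar k}$. Since $z_r$ is unbounded in $r$, statement 3 follows. ∎

The last step in the proof of Theorem 2 applies to every equipartition. Hence the maximum modularity exceeds (16) by a constant factor. This is consistent with the Potts glass estimate $0.97\,\Xi$ of [16], although we do not establish that value.

Equation (17) also shows why Theorem 1 needs optimality. Consider the union of two of the four groups, bisected into those two groups. For siblings, the average of $J\cdot X_\pi$ is $(\mathsf P+o(1))(N/2)^{3/2}$. For non-siblings, the contributions from inside the groups have the same average, and (17) adds $\frac{2-\sqrt2}8\mathsf PN^{3/2}$. Some set of $N/2$ nodes therefore has asymptotically at least $(1+\sqrt2)/2\approx1.207$ times the bisection gain of an unselected set.

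## Significance of Sub-communities

We now drop all restrictions on the number and sizes of the groups. Let $Q^*(S)$ be the maximum modularity of the induced subgraph on $S$, regarded as a network of its own, with $Q^*(S)=0$ if it has no links. For fixed $S$, put $\bar Q(S)=\mathbb E\,Q^*(S)$. In the ER case, $\bar Q(S)$ is the expected modularity of an ER graph with $|S|$ nodes and link probability $p$.

**Theorem 4.** *Fix $b\ge1$, $\delta\in(0,1)$ and $\kappa\ge0$. There is $\epsilon>0$ such that the following holds with high probability under (1), provided $vN\to\infty$. Let $V=S_0\supseteq S_1\supseteq\dots\supseteq S_b$ be any chain with $|S_b|\ge\delta N$, in which each $S_{\ell+1}$ is a community in a partition of $S_\ell$ of modularity at least $Q^*(S_\ell)-\epsilon\Xi$. Then*

$$Q^*(S_b)\le\bar Q(S_b)+\delta\,\Xi.$$

*If $\kappa=0$, then also $Q^*(S_b)\ge\bar Q(S_b)-\delta\,\Xi$.*

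*Proof.* Below, $C'$ denotes constants that depend only on $\delta$ and $\kappa$.

We first relate modularity to $\mathcal H$. Bernstein's inequality and a union bound over pairs of sign vectors show that, with probability at least $1-e^{-N}$,

$$|x^TJy|\le C'N^{3/2}\qquad\text{for all }x,y\in[-1,1]^N.$$

On this event, $2e(S)=(1+o(1))p|S|^2$ whenever $|S|\ge\delta N$. Expanding the definition of modularity gives the identity

$$2e(S)\,Q(\pi)=A\cdot X_\pi-\sum_a\frac{(x_a^TA\mathbf 1_S)^2}{2e(S)}.$$

Here $x_a^TA\mathbf 1_S=\sqrt v\,x_a^TJ\mathbf 1_S$ and $A\cdot X_\pi=\sqrt v\,J\cdot X_\pi-p\operatorname{tr}X_\pi$. For splits into at most $R$ parts, with $R$ fixed, the right side is thus $\sqrt v\,J\cdot X_\pi+O(N)$. Uniformly over such sets and splits,

$$\frac{Q(\pi)}\Xi=\frac{\sqrt N}{|S|^2}\,J\cdot X_\pi+o(1).\tag{20}$$

Next we reduce the number of groups, adapting the random merging of Dinh and Thai (see [14, Theorem 2.2]). Keep one community $T$ of an arbitrary partition $\pi$ of $S$. Assign each other community independently and uniformly to one of $R-1$ classes, and merge each class. The expected modularity of the result is

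$$\Big(1-\frac1{R-1}\Big)Q(\pi)+\frac1{R-1}\,Q\big(\{T,S\setminus T\}\big).$$

With $R=3$, this and (20) give $Q^*(S)\le C'\Xi$. For general $R\ge3$, they show that we can retain $T$ and reduce to at most $R$ groups, losing at most $C'\Xi/R$ in modularity.

Apply this reduction at every step of the chain. The result is a hierarchy with one set per level. Give its leaf any profile with at most $R$ entries. The plan is regular, with scales $n_\ell=2^{b-\ell}N$ and $\theta=\delta2^{-b}$. By (20), the hierarchy is $(\epsilon+C'/R+o(1))$-optimal.

Take $\epsilon_0$ from Theorem 1, with $\delta^3/8$ in place of $\delta$. Choose $R$ so large that

$$C'/R<\min\big(\epsilon_0R^{-3/4}/3,\ \delta/8\big),$$

and put $\epsilon=\epsilon_0R^{-3/4}/3$. There are only polynomially many plans, so Theorem 1 holds for all of them at once with high probability.

Define $\varphi(S)=\sqrt N\,|S|^{-2}\max f_S$, where the maximum runs over profiles with at most $R$ entries. Theorem 1, equation (20) and one more merging step give

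$$Q^*(S_b)/\Xi\le\varphi(S_b)+\delta/4+o(1).$$

For $\kappa=0$ they also give $Q^*(S_b)/\Xi\ge\varphi(S_b)-\delta/4-o(1)$.

It remains to identify $\varphi$. Fix $S$ with $|S|\ge\delta N$, and take a plan of depth zero with $n_0=N$. For each profile, the statistics $\pm(F_S-f_S)$ satisfy (7) by (4). Lemma 4, equation (20) and merging give

$$|Q^*(S)/\Xi-\varphi(S)|\le\delta/4+o(1)$$

outside an event of exponentially small probability, with bounds uniform in $S$. Since $0\le Q^*\le1$ and $\Xi\ge1/N$ for large $N$, the same estimate holds for $\bar Q(S)$. Combining the estimates proves the theorem. ∎

## Conclusion

We have shown that the parts of a near-optimal partition of an ER graph of large degree can be partitioned further exactly as well as independent random graphs, to leading order. This establishes the recursion of Reichardt and Bornholdt at every depth at which $p(1-p)N/q$ diverges, and gives the cut and modularity of recursive bisection in closed form.

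The recursion does not describe the optimum. It introduces a difference between sibling and non-sibling groups that optimal equipartitions lack. From four groups on, it loses a constant fraction of the gain, and it loses almost all of it as the number of groups grows.

For hierarchical community detection, the results support comparing the modularity of a detected community with that of a random graph. For a bounded number of rounds and communities of linear size, near-optimal selection causes no leading-order bias in ER graphs, and no upward bias under planted structure of bounded signal-to-noise ratio. Our theorems do not address fixed mean degree, or the much smaller scale on which the modularity fluctuates.
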